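\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\uq}{\underline{q}}
\newcommand{\us}{\underline{s}}

\begin{document}

\title[Committed spend pricing under congestion risk]{Committed spend pricing under congestion risk: dominance and uniqueness with constant-elasticity demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cloud provider contracts with a buyer who privately knows the joint distribution of his future values for many services. The provider knows the mean of her marginal cost and an upper bound on it. She does not know how cost is correlated with demand and cannot contract on it. We evaluate a mechanism by the profit it guarantees at each level of the worst-case gains from trade, which lie in a known interval. With constant-elasticity utility and arbitrary distributions of bounded support, every sequential mechanism is weakly dominated by a menu of committed spend contracts. Moreover, a mechanism that matches the guarantee of such a menu must essentially reproduce the consumption and expected payment of every buyer whom the menu prices above cost. A committed spend menu is thus the essentially unique solution under minimax regret, and under maxmin profit when the gains from trade have a known positive density. In both problems the commitment is redundant if cost is certain and indispensable otherwise. For general concave utilities with uniformly bounded, continuous demand curves, dominance holds with random markups when guarantees are indexed by the demand curve.

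\medskip\noindent\textsc{Keywords:} Sequential Screening, Robust Mechanism Design, Three-Part Tariffs, Peak-Load Pricing, Cloud Computing.

\medskip\noindent\textsc{JEL Classification:} D42, D82, D86.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Results}

Firms that buy cloud computing sign their contracts long before they know what they will run. They know far more than the provider about the statistical pattern of their workloads: its scale, its mix of services and how often it spikes. The provider, in turn, cares about when the spikes arrive. An extra unit costs her almost nothing while servers are idle and a great deal when they are congested.

The industry's usual answer is a committed spend contract. The customer pays for a total quantity whether or not he uses it, divides it among services as he likes, and pays an overage price on anything beyond it. Larger customers obtain lower rates. Bergemann and Deb \cite{BD} show that a contract of this kind maximizes worst-case profit when the provider knows only the mean of the buyer's total value. Their theorem leaves open why there should be a commitment. In their model a fixed fee, with all usage billed at cost, earns the same guarantee and is fully efficient.\footnote{In their notation, set the fee equal to the guarantee $\lambda u(q^*)-cKq^*$. The buyer accepts, because he can break even by always buying $q^*$ of each service.} Their contract also has no markup on overage and is the same for every customer. This paper gives conditions under which robustness \emph{requires} committed spend contracts.

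\medskip

We keep their sequential screening framework, specialize to constant-elasticity utility, and take away two pieces of the seller's knowledge. First, she does not know the buyer's mean. His distribution may have any shape with bounded support, and he may learn his values gradually. Second, her marginal cost, which is common to all services, is random and not contractible. She knows that it has mean $c$ and lies in $[0,\bar c]$, but not how it moves with the buyer's demand.

Call the profit that she could secure from a buyer, if she knew his distribution, his \emph{size}. Sizes lie in a known interval. A mechanism's \emph{guarantee} records its worst-case profit at each size. Regret, the competitive ratio and worst-case profit under any information about the distribution of sizes all depend on the mechanism only through its guarantee.

\medskip

Our main result, Theorem~\ref{thm:main}, has two parts. The first says that every mechanism's guarantee is matched or exceeded, at all sizes at once, by a \emph{committed spend menu}. In such a menu the buyer pays a fee to obtain a markup $\kappa$, with higher fees buying lower markups. He then commits to any total quantity at the unit price $\kappa c$ and pays $\kappa\bar c$ per unit of overage. The second part says that there is essentially no other way to attain the guarantee of such a menu. Any mechanism that does so gives each buyer with $\kappa>1$ the same expected payment and the same consumption of the services he values, whatever the shape of his distribution.

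Thus the form of the contract does not depend on which of these criteria the seller adopts. The criterion only selects the markups. We compute them for minimax regret and for any known positive density of sizes, with no hazard rate condition, and both solutions are essentially unique. If $\bar c=c$, they are menus of two-part tariffs. If $\bar c>c$, no menu of two-part tariffs solves either problem. A served buyer with positive values then uses exactly his committed quantity with probability at least $1-c/\bar c$.

Theorem~\ref{thm:general} shows that the contract form is not an artifact of constant elasticity. It allows general concave utilities, realized at a single date, whose demand curves are continuous and uniformly bounded. Its conclusion is weaker: guarantees are indexed by the whole demand curve, markups may be random, and we do not claim uniqueness.

\subsection{Related Literature}

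We draw on work on sequential screening, on robust mechanism design and on multiproduct and peak-load pricing.

\medskip

Bayesian sequential screening, following Courty and Li \cite{CL}, usually assumes a known, ordered family of distributions. Bergemann and Wang \cite{BW} take this approach to cloud pricing, with one service and constant elasticity. With multiplicative shocks and a hazard rate condition they obtain fees paired with linear prices. Two-part tariffs and committed spend contracts implement the same outcome in their model, and a cost of paying early selects the latter. Grubb \cite{Grubb} derives tariffs with an included allowance from consumer overconfidence. Our buyer has correct beliefs and no financial constraint, his distributions are not ordered, and the commitment changes what he consumes.

\medskip

Carroll \cite{C15,C17} showed that worst-case criteria can explain simple contracts, including when correlations are unknown. The closest robust analyses of sequential screening are \cite{BD} and Sanguanmoo \cite{Sang}. The latter considers a unit-demand buyer whose initial mean and overall value distribution are known. Under conditions on cost and skewness, a single refund contract is essentially the unique optimum. We have many units and services and a private mean, and we characterize all undominated guarantees.

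In a static model, Bergemann, Heumann and Morris \cite{BHM} show that constant markups maximize the competitive ratio, with a Pareto distribution as the worst case. We borrow that distribution. Here it describes the demand spikes of a single buyer, who privately knows how frequent they are. Minimax regret pricing goes back to Bergemann and Schlag \cite{BS}. Our Theorem~\ref{thm:general} uses linear utility as the worst case behind a given demand curve, as Feng, Hartline and Li \cite{FHL} do for auctions.

\medskip

Armstrong \cite{Arm} obtains multiproduct tariffs that depend only on cost by integrating incentive constraints along rays, under separability conditions on preferences and the prior. Bergemann, Bonatti and Smolin \cite{BBS} use a related reduction to a scalar index to price language models. Our menus are cost-based tariffs for the worst-case cost, and our uniqueness proof works along rays. The worst-case cost is an expected shortfall, and Lemma~\ref{lem:cost} is the formula of Rockafellar and Uryasev \cite{RU} for it. Letting customers subscribe to capacity is an old idea in peak-load pricing (Panzar and Sibley \cite{PS}). Our contribution is to show that these tariffs dominate all sequential mechanisms and that their guarantees determine the outcome.

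\section{Model}\label{sec:model}

A seller (she) supplies $K\ge1$ services to a buyer (he). A buyer with values $\theta\in\Theta:=\R^K_+$ who consumes $q\in\R^K_+$ and pays $t$ receives
\[
\sum_{i=1}^K\theta_iq_i^{\alpha}-t,\qquad \alpha\in(0,1).
\]
We write $r:=1/(1-\alpha)$ for the price elasticity of demand and $|q|:=\sum_iq_i$ for total usage. The buyer privately knows the distribution $F$ of $\theta$. Each $F$ has bounded support, but there is no common bound.

Each service has a delivery date, on which the buyer learns its value. Services are numbered in order of date. A single date gives the timing of \cite{BD}. A map from $\Theta$ to $\R^K_+$ is \emph{nonanticipating} if its $i$th coordinate depends only on values learned by the date of service $i$. A \emph{plan} is a bounded, Borel, nonanticipating map $q:\Theta\to\R^K_+$.

\medskip

Supplying $q$ costs $\gamma|q|$. The seller knows only that
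\begin{equation}\label{eq:gamma}
0\le\gamma\le\bar c\quad\text{and}\quad\E[\gamma]=c,\qquad\text{where }0<c\le\bar c.
\end{equation}
For instance, $\gamma$ may be zero when capacity is idle and $\bar c$ when it is congested. The buyer does not observe $\gamma$ and contracts cannot depend on it. The case $\bar c=c$ is the known cost of \cite{BD}. The benefit and the worst-case cost of a plan are
\[
B_F(q):=\E_F\Big[\sum_i\theta_iq_i(\theta)^\alpha\Big],\qquad C_F(q):=\sup_\gamma\E_F\big[\gamma(\theta)\,|q(\theta)|\big].
\]
The supremum is over Borel functions $\gamma(\theta)$ that satisfy \eqref{eq:gamma} under $F$. These are the possible conditional expectations of cost given $\theta$. Note that $C_F$ is convex and homogeneous of degree one.

The buyer's \emph{size} is the worst-case gain from trade,
\[
s(F):=\sup_q\,\{B_F(q)-C_F(q)\}.
\]
Fix $I=[\us,\bar s]$ with $0<\us<\bar s<\infty$. The set of types $\mF$ consists of all distributions with bounded support and size in $I$.

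\medskip

A mechanism specifies, for each $F\in\mF$, a plan $Q(F,\cdot)$ and a bounded Borel payment $T(F,\cdot)$. The buyer first reports a distribution and then reports values as he learns them. His truthful payoff is
\[
V(F):=B_F(Q(F,\cdot))-\E_F[T(F,\theta)].
\]
Every mechanism is required to be individually rational (IR), meaning $V\ge0$, and incentive compatible (IC), meaning
\[
V(F)\ge\E_F\Big[\sum_i\theta_iQ_i(F',\sigma(\theta))^\alpha-T(F',\sigma(\theta))\Big]
\]
for all $F,F'\in\mF$ and all Borel nonanticipating misreports $\sigma:\Theta\to\Theta$. As usual, an indifferent buyer follows the seller's recommendation. Randomization would not help the seller, since replacing quantities by their certainty equivalents preserves incentives and weakly lowers cost \cite[Lemma 1]{BD}.

The seller's worst-case profit from type $F$ and the mechanism's \emph{guarantee} are
\[
\Pi(F):=\E_F[T(F,\theta)]-C_F(Q(F,\cdot)),\qquad g(s):=\inf\{\Pi(F):F\in\mF,\ s(F)=s\}.
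\]
A guarantee is \emph{undominated} if no mechanism has one that is at least as high at every size and higher at some size. The mechanism's regret is $\sup_s\{s-g(s)\}$ and its competitive ratio is $\inf_sg(s)/s$. A seller who knows only the distribution $G$ of sizes evaluates it by $\int g\,dG$.\footnote{If $g$ is not measurable, this is the lower integral: the supremum of $\int\psi\,dG$ over Borel $\psi\le g$.}

\medskip

The worst-case cost has a form that already suggests a commitment.

\begin{lemma}[Rockafellar and Uryasev \cite{RU}]\label{lem:cost}
For every plan $q$,
\[
C_F(q)=\min_{b\ge0}\big\{cb+\bar c\,\E_F[(|q|-b)^+]\big\}.
\]
\end{lemma}

\begin{proof}
For every admissible $\gamma$ and every $b\ge0$, we have $\gamma|q|\le\gamma b+\bar c(|q|-b)^+$. Taking expectations gives one inequality. For the other, let $b$ be the least nonnegative number with $\Pr(|q|>b)\le c/\bar c$. Then $\Pr(|q|\ge b)\ge c/\bar c$. Hence some admissible $\gamma$ equals $\bar c$ where $|q|>b$ and zero where $|q|<b$. For this pair the pointwise inequality is an equality.
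\end{proof}

In words, the worst case is that congestion coincides with the buyer's heaviest usage. The seller then fares as if she could reserve units at $c$ and had to buy the rest at $\bar c$.

\section{The dominance and uniqueness of committed spend menus}\label{sec:main}

The \emph{price list with markup} $\kappa$ asks the buyer to choose a commitment $\uq\ge0$ before he learns any value. He then consumes as he wishes and is billed
\[
\kappa c\,\uq+\kappa\bar c\,(|q|-\uq)^+ .
\]
The markup $\kappa=\infty$ means no trade.

A \emph{markup schedule} is a nonincreasing, right-continuous function $\kappa:I\to[1,\infty]$ with $\kappa(\bar s)=1$. Given a schedule, let
\[
a(s):=\kappa(s)^{1-r}\in[0,1],\qquad f(s):=s\,a(s)-\int_{\us}^sa(t)\,dt .
\]
The \emph{committed spend menu} with this schedule offers, for each $s\in I$, the price list with markup $\kappa(s)$ at the fee $f(s)$. Whatever the buyer selects is a contract of the kind defined in \cite{BD}, with minimum payment $f+\kappa c\uq$ and overage price $\kappa\bar c$.

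Lemma~\ref{lem:menu} below shows that the menu earns the same worst-case profit from every buyer of size $s$, namely
\begin{equation}\label{eq:gk}
g_\kappa(s):=s\,w(a(s))-\int_{\us}^sa(t)\,dt,\qquad\text{where }w(a):=ra-(r-1)a^{1/\alpha}.
\end{equation}
The function $w$ is strictly increasing and strictly concave on $[0,1]$, with $w(0)=0$ and $w(1)=1$. At $a=\kappa^{1-r}$ its derivative is $r(1-1/\kappa)$.

Two mechanisms \emph{agree at} $F$ if they give type $F$ the same expected payment and, $F$-almost surely, the same quantity of each service $i$ with $\theta_i>0$.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}:
\begin{enumerate}
\item[(a)] For every mechanism, there is a committed spend menu whose guarantee is at least as high at every size.
\item[(b)] If a mechanism's guarantee satisfies $g\ge g_\kappa$ for a markup schedule $\kappa$, then $g=g_\kappa$, and the mechanism agrees with that menu at every $F\in\mF$ with $\kappa(s(F))>1$.
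\end{enumerate}
In particular, the undominated guarantees are exactly the functions $g_\kappa$.
\end{theorem}

The seller could have asked for the whole distribution and made each price depend on every earlier report. The theorem says that she should collect two numbers in advance: the buyer's size, through the fee, and a quantile of his total usage, through the commitment. Size also has an observable counterpart. By Lemma~\ref{lem:list} below, it is proportional to the expected bill under any fixed price list. When $\bar c=c$, it is proportional to mean usage at any linear price.

\medskip

We now solve two specific problems. Suppose first that sizes have a distribution $G$ with a positive density on $I$. Let $m(s):=\int_{\us}^st\,dG(t)$, define $H$ by $H(m(s)):=\int_{\us}^s(1-G(t))\,dt$, and let $\bar H$ be the least concave majorant of $H$. Let $\eta(s)\in[0,\infty]$ be the right derivative of $\bar H$ at $m(s)$, with $\eta(\bar s):=0$. This is the ratio $(1-G(s))/(sG'(s))$, ironed as in Myerson \cite{Myerson}.

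\begin{corollary}\label{cor:G}
If $G$ has a positive density on $I$, the committed spend menu with
\[
1-\frac1{\kappa(s)}=\min\Big\{1,\frac{\eta(s)}r\Big\}
\]
maximizes $\int g\,dG$ over all mechanisms. Every maximizer agrees with this menu at all $F\in\mF$ whose size lies outside a null set.
\end{corollary}

Suppose next that the seller has no prior. Define
\[
\Lambda(a):=\int_a^1\frac{w'(x)}{1+x-w(x)}\,dx,\qquad R:=\bar s\,e^{-\Lambda(0)},\qquad s_0:=\max\{\us,R\}.
\]

\begin{corollary}\label{cor:regret}
Let $a(s)=0$ for $s\le R$, and let $\Lambda(a(s))=\ln(\bar s/s)$ for $s\ge R$. The corresponding committed spend menu minimizes regret, and its regret is $s_0[1-w(a(s_0))]$. Every regret-minimizing mechanism agrees with it at all $F\in\mF$ of size below $\bar s$.
\end{corollary}

For example, if $\alpha=1/2$ and $\us\le R$, the minimax regret is $\bar s\,e^{-2\pi/\sqrt{27}}\approx0.298\,\bar s$, whatever the number of services and dates.

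Finally, we can say when the commitment matters.

\begin{corollary}\label{cor:commit}
Consider a buyer facing a price list with markup $\kappa\in[1,\infty)$. If $\bar c=c$, a zero commitment is optimal for him. If $\bar c>c$ and all his values are almost surely positive, every optimal choice has $\uq>0$, $|q|\ge\uq$ almost surely, and
\[
\Pr(|q|=\uq)\ge1-c/\bar c .
\]
\end{corollary}

Under a two-part tariff, the total usage of a buyer whose values have a density has no atom. So when $\bar c>c$, no menu of two-part tariffs solves the problem in Corollary~\ref{cor:G} or Corollary~\ref{cor:regret}.

\section{The Proof of Theorem~\ref{thm:main}}

The proof has three parts. We first compute what a committed spend menu earns. We then bound the guarantee of any mechanism, using buyers with rare and heavy-tailed demand spikes. Finally, we compare each type with rescaled copies of itself to show that the bound can be attained in only one way.

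\begin{lemma}\label{lem:list}
Let $F$ have bounded support, let $\kappa\in(0,\infty)$ and put $a=\kappa^{1-r}$. Some plan maximizes $B_F-\kappa C_F$, and the maximum is $a\,s(F)$. Every maximizer has
\[
B_F=ra\,s(F),\qquad C_F=(r-1)a^{1/\alpha}s(F).
\]
Two maximizers almost surely coincide in each coordinate $i$ with $\theta_i>0$. For $k>0$, the distribution of $k\theta$ has size $k^rs(F)$.
\end{lemma}

\begin{proof}
Take $\kappa=1$ first. By Lemma~\ref{lem:cost}, we maximize $B_F(q)-cb-\bar c\,\E_F[(|q|-b)^+]$ over $(q,b)$. Let $M$ bound all values in the support. Marginal utility is at most $\bar c$ beyond $q^0:=(\alpha M/\bar c)^r$, so truncating each $q_i$ at $\max\{b,q^0\}$ does not lower the objective. After truncation the objective is at most $KM\max\{b,q^0\}^\alpha-cb$, which is negative for large $b$. We may therefore restrict $(q,b)$ to a closed convex set of uniformly bounded elements of $L^2(F)^K\times\R$. This set is weakly compact, and the objective is concave and norm continuous on it. Hence a maximizer exists.

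If $q$ is a maximizer, $t^\alpha B_F(q)-tC_F(q)$ is maximal at $t=1$. So $C_F=\alpha B_F$, which gives $B_F=rs(F)$ and $C_F=(r-1)s(F)$. If two maximizers differed in coordinate $i$ on a positive-probability subset of $\{\theta_i>0\}$, their average would be strictly better.

For general $\kappa$, use the identity
\[
B_F(\kappa^{-r}q)-\kappa C_F(\kappa^{-r}q)=\kappa^{1-r}[B_F(q)-C_F(q)]
\]
and $\kappa^{-r}=a^{1/\alpha}$. Lastly, the distribution of $k\theta$ has size $\max\{kB_F-C_F\}=k\cdot k^{r-1}s(F)$.
\end{proof}

\begin{lemma}\label{lem:menu}
A committed spend menu induces an IC and IR mechanism in which a buyer of size $s$ takes the markup $\kappa(s)$, obtains $\int_{\us}^sa$, and yields $\Pi=g_\kappa(s)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cost}, a buyer who chooses the best commitment for his plan $q$ has the expected bill $\kappa C_F(q)$. By Lemma~\ref{lem:list}, item $s'$ is therefore worth
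\[
s\,a(s')-f(s')=\int_{\us}^{s'}a+(s-s')a(s')
\]
to a buyer of size $s$. Since $a$ is nondecreasing, this is maximal at $s'=s$, where it is nonnegative. Assign each type this item, with an optimal commitment and plan. Any misreport reproduces a choice available in the menu, so IC holds. Finally, $\Pi=B_F-C_F-V$ and $B_F-C_F=s\,w(a(s))$.
\end{proof}

We turn to the upper bound. Among buyers who know their values, IC forces quantity to rise with size but allows the markup to rise too. We therefore use a different family, in which larger buyers have more frequent spikes with the same conditional distribution. Payoffs are then affine in size, and a Pareto tail makes nonlinear usage prices useless.

\begin{lemma}\label{lem:upper}
For every mechanism, there is a markup schedule $\kappa$ with $g\le g_\kappa$ on $I$.
\end{lemma}

\begin{proof}
\emph{Step 1: the types.} Fix $n\ge2$ and let $\rho:=1+n^{-1/2}$. For $L>0$, put $y_0:=0$ and $y_j:=L\rho^j$ for $1\le j\le n$. Let $\theta=(y,0,\dots,0)$, where $y$ takes the value $y_j$ with probability $p_j$ and
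\[
\Pr(y\ge y_j)=\varepsilon\rho^{-rj}\quad(1\le j\le n),\qquad 0<\varepsilon\le c/\bar c .
\]
Since $\Pr(y>0)<c/\bar c$, some admissible $\gamma$ equals $\bar c$ whenever $y>0$. So a plan with $q_1^\alpha=x_j$ at $y_j$ satisfies
\begin{equation}\label{eq:gains}
B_F-C_F\le\sum_{j=1}^np_j\big(y_jx_j-\bar c\,x_j^{1/\alpha}\big).
\end{equation}
Equality holds if the plan uses only service 1, and only when $y>0$. There is a constant $\beta>0$ with $\max_{x\ge0}\{yx-\bar cx^{1/\alpha}\}=\beta y^r$ for all $y\ge0$. The size of this type is thus
\[
\beta\sum_{j=1}^np_jy_j^r=\frac{\beta\varepsilon L^r}{\delta_n},\qquad\delta_n:=\frac1{1+(n-1)(1-\rho^{-r})},
\]
and the term $j=n$ contributes the fraction $\delta_n$. Choose $L$ so large that every $s\in I$ is the size for some $\varepsilon\le c/\bar c$. Call that type $F^s$. For $j\ge1$, its probability $p_j$ is proportional to $s$.

\medskip
\emph{Step 2: the report of the distribution.} Let $v_j(s)$ be the payoff of a buyer who reports $F^s$ and then truthfully reports $y_j$. Define
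\[
A(s):=\sum_{j=1}^n\frac{p_j}{s}\,[v_j(s)-v_0(s)],
\]
where the weights $p_j/s$ do not depend on $s$. By reporting $F^{s'}$ and then his true value, type $F^s$ obtains $v_0(s')+sA(s')$. IC therefore makes $V(F^s)$ convex in $s$, with subgradient $A(s)$. So $A$ is nondecreasing and, by IR,
\begin{equation}\label{eq:rent}
V(F^s)\ge\int_{\us}^sA(t)\,dt .
\end{equation}

\medskip
\emph{Step 3: the report of the value.} Fix $s$ and let $x_j$ describe the plan assigned to $F^s$. The buyer can report $y_j$ when his value is $y_{j+1}$. This misreport is nonanticipating, because service 1 has the earliest date. Hence $v_{j+1}-v_j\ge(y_{j+1}-y_j)x_j\ge0$ for $0\le j<n$. For $1\le j<n$ we have $p_j=(\rho^r-1)\Pr(y\ge y_{j+1})$. Summing by parts,
\begin{equation}\label{eq:parts}
sA(s)=\sum_{j=0}^{n-1}\Pr(y\ge y_{j+1})(v_{j+1}-v_j)\ge\frac1{\nu_n}\sum_{j=1}^{n-1}p_jy_jx_j,\qquad\nu_n:=\frac{\rho^r-1}{\rho-1}\ge r .
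\end{equation}
In particular, $A\ge0$. For every $z\in[0,1]$,
\[
y_jx_j-\bar c\,x_j^{1/\alpha}\le(1-z)y_jx_j+\beta z^ry_j^r .
\]
Apply this in \eqref{eq:gains} for $j<n$, bound the term $j=n$ by $\delta_ns$, and use \eqref{eq:parts}. This gives
\[
B_{F^s}-C_{F^s}\le s\big[(1-z)\nu_nA(s)+z^r+\delta_n\big].
\]
If $A(s)<1$, take $z=A(s)^{1/(r-1)}$, for which $(1-z)rA(s)+z^r=w(A(s))$. If $A(s)\ge1$, use instead $B_{F^s}-C_{F^s}\le s=s\,w(1)$. With $a_n:=\min\{A,1\}$ and $e_n:=\nu_n-r+\delta_n$, both cases give $B_{F^s}-C_{F^s}\le s[w(a_n(s))+e_n]$. Combining this with \eqref{eq:rent},
\begin{equation}\label{eq:approx}
g(s)\le\Pi(F^s)\le s\,w(a_n(s))-\int_{\us}^sa_n+\bar s\,e_n\qquad\text{for all }s\in I .
\end{equation}

\medskip
\emph{Step 4: the limit.} As $n\to\infty$, $\nu_n\to r$ and $\delta_n\to0$, so $e_n\to0$. The functions $a_n:I\to[0,1]$ are nondecreasing. By Helly's selection theorem, a subsequence converges at every point to a nondecreasing $a$. Then \eqref{eq:approx} gives $g(s)\le s\,w(a(s))-\int_{\us}^sa$ for all $s$. Replace $a$ by its right limit on $[\us,\bar s)$ and by $1$ at $\bar s$. This leaves the integral unchanged and weakly raises $w(a)$. Now $\kappa:=a^{-1/(r-1)}$ is the required schedule.
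\end{proof}

The next lemma reaches all other types. We allow a null set of exceptional sizes for use in Corollary~\ref{cor:G}.

\begin{lemma}\label{lem:rigid}
Let $\kappa$ be a markup schedule and let $s_1$ be the least size with $\kappa(s_1)=1$. Suppose a mechanism has $g\ge g_\kappa$ on a set $J\subseteq I$ of full Lebesgue measure. Suppose also that $s_1\in J$ or that $\kappa$ is continuous at $s_1$. Then the mechanism agrees with the menu at every $F$ with $s(F)\in J$ and $s(F)<s_1$.
\end{lemma}

\begin{proof}
We may assume $s_1>\us$. Fix a distribution $F_1$ with bounded support and size one, and let $F_k$ be the distribution of $k\theta$ under $F_1$. By Lemma~\ref{lem:list}, $F_k$ has size $k^r$, and every type lies on such a ray. Consider $k\in[k_0,k_1]$, where $k_0^r=\us$ and $k_1^r=s_1$. Define
\[
q_k(\theta):=Q(F_k,k\theta),\quad x_k:=B_{F_1}(q_k),\quad C_k:=C_{F_1}(q_k),\quad V_k:=V(F_k).
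\]
Then $\Pi(F_k)=kx_k-C_k-V_k$. Type $F_k$ can report $F_l$ and multiply all his values by $l/k$, which gives him $V_l+(k-l)x_l$. So $V_k$ is convex in $k$ with subgradient $x_k$. In particular, $x_k$ is monotone and bounded, and $V_k$ is Lipschitz.

Use stars for the same objects under the menu, and let $z_k:=k/\kappa(k^r)$. By Lemmas~\ref{lem:list} and~\ref{lem:menu}, $q_k^*$ maximizes $z_kB_{F_1}-C_{F_1}$; this is trivially true when $z_k=0$. Hence
\[
d_k:=(z_kx_k^*-C_k^*)-(z_kx_k-C_k)\ge0 .
\]
Also, $x_k^*=rk^{r-1}a(k^r)$ is right-continuous, so it is the right derivative of $V_k^*$. Let $\Delta_k:=V_k-V_k^*$ and $h_k:=k-z_k$. The inequality $\Pi(F_k)\ge g_\kappa(k^r)$ rearranges to
\begin{equation}\label{eq:compare}
\Delta_k+d_k\le h_k\,(x_k-x_k^*)\qquad\text{whenever }k^r\in J .
\end{equation}

On compact subintervals of $[k_0,k_1)$, $h_k$ is bounded away from zero. By \eqref{eq:compare}, $\Delta'_k\ge\Delta_k/h_k$ almost everywhere, so
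\[
\Delta_k\exp\Big(-\int_{k_0}^k\frac{dl}{h_l}\Big)
\]
is nondecreasing on $[k_0,k_1)$. IR and $V^*_{k_0}=0$ give $\Delta_{k_0}\ge0$. Therefore $\Delta$ is nonnegative, and hence nondecreasing, on $[k_0,k_1]$.

At the other end, $\Delta_{k_1}\le0$. If $s_1\in J$, this follows from \eqref{eq:compare} with $h_{k_1}=0$. If $\kappa$ is continuous at $s_1$, let $k^r\uparrow s_1$ within $J$, so that $h_k\to0$ in \eqref{eq:compare}. We conclude that $\Delta=0$ on $[k_0,k_1]$.

Now take $k<k_1$ with $k^r\in J$. The subgradient $x_k$ is at most the right derivative of $V_k=V_k^*$, which is $x_k^*$. Since $h_k>0$, \eqref{eq:compare} forces $x_k=x_k^*$ and $d_k=0$. The expected payments $kx_k-V_k$ are therefore equal. If $z_k>0$, both plans maximize $B_{F_1}-C_{F_1}/z_k$, so by Lemma~\ref{lem:list} they coincide on services with positive value. If $z_k=0$, then $x_k=0$, and both plans vanish on those services.
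\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Lemmas~\ref{lem:menu} and~\ref{lem:upper}. The agreement in part (b) is Lemma~\ref{lem:rigid} with $J=I$.

It remains to show $g=g_\kappa$. By part (a), $g_\kappa\le g\le g_{\tilde\kappa}$ for some schedule $\tilde\kappa$. Apply Lemma~\ref{lem:rigid} to the mechanism induced by $\tilde\kappa$. The two menus give the same benefit at each size below $s_1$, so $\tilde a=a$ on $[\us,s_1)$. Then $g_{\tilde\kappa}(s_1)\ge g_\kappa(s_1)$ requires $w(\tilde a(s_1))\ge1$. Thus $\tilde a=1=a$ on $[s_1,\bar s]$, and the two schedules are the same.
\end{proof}

\begin{remark}
Part (a) would survive if cost were public and contractible. Let a type then be a joint distribution of $(\theta,\gamma)$ satisfying \eqref{eq:gamma}, with size defined from the distribution of $\theta$ as before. In Lemma~\ref{lem:upper}, take $\gamma\in\{0,\bar c\}$, let spikes occur only when $\gamma=\bar c$, and let $x_j$ and $v_j$ refer to that state. Only the intercept in Step 2 changes. So pricing congestion in real time cannot improve on the guarantees of committed spend menus.
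\end{remark}

We finish by deriving the corollaries.

\begin{proof}[Proof of Corollary~\ref{cor:G}]
For any schedule, Fubini's theorem and integration by parts give
\begin{align*}
\int g_\kappa\,dG&=\int w(a)\,dm-\int a\,d(H\circ m)\\
&=\int[w(a)-\eta a]\,dm-\int(\bar H-H)\circ m\;da .
\end{align*}
The last integral is nonnegative. Since $w'(a)=r(1-1/\kappa)$, the stated schedule is the unique pointwise maximizer of $w(a)-\eta a$. It is nonincreasing and right-continuous. It is also constant on each interval where $\bar H>H$, so it makes the last integral zero. It is therefore the best schedule, uniquely up to a null set. By Theorem~\ref{thm:main}(a), it is optimal among all mechanisms, and every maximizer has $g=g_\kappa$ almost everywhere.

To apply Lemma~\ref{lem:rigid}, we check that $s_1=\bar s$ and that $\kappa$ is continuous there. As $H$ is continuous and strictly increasing, $\bar H$ attains its maximum only at $m(\bar s)$. So $\eta>0$ below $\bar s$. For each $s<\bar s$, the left derivative of $\bar H$ at $m(\bar s)$ is at most
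\[
\frac{H(m(\bar s))-H(m(s))}{m(\bar s)-m(s)}\le\frac{\bar s-s}{s}.
\]
That derivative is thus zero, and $\eta(s)\to0$ as $s\uparrow\bar s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
The function $\Lambda$ is finite, continuous and strictly decreasing, so $a$ defines a markup schedule. On $(s_0,\bar s)$ it satisfies $s\,w'(a)a'=1+a-w(a)$, which by \eqref{eq:gk} means $g_\kappa'=1$. So $s-g_\kappa(s)$ equals $s_0[1-w(a(s_0))]$ throughout $[s_0,\bar s]$. Smaller sizes exist only if $s_0=R$, and for them $s-g_\kappa(s)=s<R$.

A mechanism with no greater regret has $g\ge g_\kappa$ on $[s_0,\bar s]$. Restrict it to these sizes and apply Theorem~\ref{thm:main}(b). It has the same regret as the menu and agrees with it at all sizes in $[s_0,\bar s)$.

Finally, let $F\in\mF$ have size below $R$. Scaling its values by some $k>1$ gives a type of size $R$, whose payoff we have just shown to be zero. That type can obtain $V(F)+(k-1)B_F(Q(F,\cdot))$ by imitating $F$. Both terms must vanish, so the mechanism agrees with no trade at $F$.
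\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:commit}]
If $\bar c=c$, the bill is $\kappa c\max\{\uq,|q|\}$, so $\uq=0$ is optimal. Now let $\bar c>c$ and let all values be positive. The buyer knows all of $\theta$ when he chooses $q_K$. Infinite marginal utility at zero gives $q_K>0$ almost surely. Also $|q|\ge\uq$ almost surely, since otherwise he could raise $q_K$ for free. Raising $\uq$ cannot lower his expected bill, so $\Pr(|q|>\uq)\le c/\bar c<1$. These three facts give the claim.
\end{proof}

\section{Beyond constant elasticity}\label{sec:general}

We now let the seller be ignorant of the utility function as well. There is a single delivery date. On it, the buyer learns a continuous, nondecreasing, concave function $u:\R^K_+\to\R_+$ with $u(0)=0$. Services may be substitutes or complements. A type $F$ is a distribution over such functions. A plan assigns a bundle to each $u$, and $B_F$ and $C_F$ are its expected utility and worst-case cost.

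Fix $N>0$. A \emph{demand curve} is a continuous nonincreasing function $D:[0,N]\to[0,N]$ with $D(N)=0$. Type $F$ \emph{has demand curve} $D$ if, for every $\kappa\in[0,N]$,
\[
\max_q\,\{B_F(q)-\kappa C_F(q)\}=\int_\kappa^ND(t)\,dt,
\]
and some maximizer has $C_F=D(\kappa)$. In words, $\kappa D(\kappa)$ is his expected bill under the price list with markup $\kappa$.

Let $\mathcal D$ be any set of demand curves, and let the type space consist of all types with a curve in $\mathcal D$. Mechanisms may randomize, independently of utility and cost. They must be IR and IC in the sense of \cite{BD}: reporting $F$ truthfully is optimal, and so is reporting any $u$ truthfully after any first report. The guarantee at $D$ is the infimum of worst-case profit over types with curve $D$.

Each item of a \emph{random committed spend menu} is a fee, possibly negative, together with a lottery over markups in $[0,N]$. The buyer chooses his commitment after the draw.

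\begin{theorem}\label{thm:general}
In the model of this section, for every mechanism there is a random committed spend menu whose guarantee is at least as high at every $D\in\mathcal D$.
\end{theorem}

\begin{proof}
Let $n:=N/c$ and $u_y(q):=y\,\bar c\min\{q_1,n\}$ for $y\in[0,N]$. Let $F_D$ be the distribution of $u_y$ when $\Pr(y>\kappa)=D(\kappa)/(\bar cn)$ for all $\kappa\in[0,N]$. Then $\Pr(y>0)\le c/\bar c$, so the worst case charges $\bar c$ for all usage at $y>0$, as in \eqref{eq:gains}. The plan that buys $n$ units of service 1 exactly when $y>\kappa$ thus maximizes $B-\kappa C$. Its cost is $D(\kappa)$ and its value is $\bar cn\,\E[(y-\kappa)^+]=\int_\kappa^ND$. So $F_D$ has demand curve $D$.

In the given mechanism, after the report $F_D$, let $v(y)$ be the payoff of $u_y$, and let $x(y)\in[0,1]$ be its expected value of $\min\{q_1,n\}/n$. By IC, $x$ is nondecreasing and $v(y)=v(0)+\bar cn\int_0^yx$. Let $\mu_D$ be the distribution on $[0,N]$ whose distribution function equals the right limit of $x$ on $[0,N)$, and let $f_D:=-v(0)$. Then
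\[
v(y)=\bar cn\int(y-\kappa)^+d\mu_D(\kappa)-f_D .
\]

Offer the menu $\{(f_D,\mu_D):D\in\mathcal D\}$. Item $D$ is worth
\[
\int\Big(\int_\kappa^N\tilde D\Big)d\mu_D(\kappa)-f_D
\]
to \emph{every} type with curve $\tilde D$. This is exactly what $F_{\tilde D}$ obtained by reporting $F_D$ in the given mechanism. By IC and IR, every type with curve $D$ is thus willing to take item $D$. He yields a profit of at least
\[
f_D+\int(\kappa-1)D(\kappa)\,d\mu_D(\kappa).
\]

It remains to show that the given mechanism earns no more from $F_D$. Since $D$ is continuous, $y$ has no atom in $(0,N]$, so $x(y)=\mu_D([0,y))$ almost surely on $\{y>0\}$. The gains from trade with $F_D$ are therefore at most
\[
\bar cn\,\E\big[(y-1)x(y)\mathbf 1_{\{y>0\}}\big]=\int\Big[\int_\kappa^ND+(\kappa-1)D(\kappa)\Big]d\mu_D(\kappa).
\]
Subtracting the buyer's payoff leaves $f_D+\int(\kappa-1)D\,d\mu_D$, as required.
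\end{proof}

\section{Conclusion}

With constant-elasticity demand, committed spend menus deliver every undominated profit guarantee, and the guarantee determines the outcome for every buyer priced above cost. Each feature of the contract answers to something the seller does not know. Markups and fees screen the buyer's size. Usage prices are linear beyond the commitment because she does not know the shape of his demand. The commitment appears because she does not know whether his peaks coincide with hers, and it is pooled across services because they share one cost.

The model predicts that the ratio of the committed rate to the overage rate is $c/\bar c$ for every customer. The same number bounds the probability that he incurs overage. Both predictions could be checked against billing records. We leave open what is optimal for a known utility function whose elasticity varies, and how competition between providers changes the role of the commitment.

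\end{document}
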